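# The Polyak Scheduler for Sharpness-Aware Minimization in a Sharp Valley: Acceleration, with the Radius as a Clock

Claude

*Autonomous unpublished manuscript*

## Abstract

The Polyak scheduler of Oikonomou and Loizou (2026) sets the learning rate of unnormalized Sharpness-Aware Minimization (USAM) without tuning. For radius $\rho$, smoothness $L$ and condition number $\kappa$, its known complexity is $O(\kappa(1-L\rho)^{-2}\log(1/\varepsilon))$. We determine the schedule it actually produces on a sharp valley, that is, a smooth convex floor plus a stiff quadratic wall. From a random initial point, as the wall stiffens, the iterates converge in law to an explicit jump process that does not depend on the radius. The radius only sets the speed at which this process is traversed. As a consequence, the unmodified scheduler is accelerated. On strongly convex floors it asymptotically needs at most
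$$\frac{1}{2-\sqrt2}\sqrt{\frac{1+L\rho}{1-L\rho}\,\kappa}\;\log\frac1\varepsilon$$
iterations, and this is exact for quadratic floors. At $\rho=1/L$, where the known bounds are vacuous, the same process appears on a random time scale of order $L$.

## 1 Introduction

Sharpness-Aware Minimization (Foret et al., 2021) descends along a gradient evaluated after a short ascent step. Its unnormalized form (Andriushchenko and Flammarion, 2022) is
$$e^t=z^t+\rho\nabla f(z^t),\qquad z^{t+1}=z^t-\gamma_t\nabla f(e^t).\tag{USAM}$$
Oikonomou and Loizou (2026) adapted the step size of Polyak (1969) to this update:
$$\gamma_t=\frac{f(e^t)-f^*-\rho\langle\nabla f(e^t),\nabla f(z^t)\rangle}{\|\nabla f(e^t)\|^2}.\tag{Polyak Scheduler}$$
For convex $L$-smooth $f$ and $\rho\le1/L$, they show that $\gamma_t\ge0$ and that the distance to each minimizer never increases. They obtain the usual rates of gradient descent, with $L$ replaced by $L/(1-L\rho)^2$.

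That analysis credits every iteration with the least progress an iteration can make. It leaves a basic question open: *what schedule does the scheduler produce, and what does the radius do to it?* We answer this for objectives with a sharp direction,
$$f(x,y)=\phi(x)+\tfrac L2\|y\|^2,\qquad z=(x,y)\in\mathbb R^d\times\mathbb R^{d'},\tag{1}$$
where the *floor* $\phi$ is convex and $L$ is large. Up to a rotation and a translation, this includes convex quadratics with an outlying top eigenvalue of any multiplicity.

**On the speed of Polyak-type step sizes.** For $\rho=0$, Hazan and Kakade (2019) prove complexity linear in $\kappa$. Barré et al. (2020) observe that Polyak steps perform far better than this in experiments. He et al. (2025) show that the linear dependence is tight, on a function of the form (1). They also show that their worst-case orbit is unstable, which does not determine the rate after leaving it. Relaxed steepest descent shows a similar combination of chaos and speed (Pronzato et al., 2006). Acceleration on quadratics is known when inverse step sizes are deliberately given an arcsine law (Pronzato and Zhigljavsky, 2011; Kalousek, 2017; Altschuler and Parrilo, 2024). We show that the Polyak Scheduler generates an arcsine law by itself.

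| Work | Problem class | Radius | Start | Iterations to distance $\varepsilon$ |
|---|---|---|---|---|
| Hazan and Kakade (2019) | strongly convex | $0$ | any | $O(\kappa\log\frac1\varepsilon)$ |
| He et al. (2025) | quadratic of form (1) | $0$ | worst | $\Omega(\kappa\log\frac1\varepsilon)$ |
| Oikonomou and Loizou (2026) | strongly convex | $<1/L$ | any | $O\big(\frac{\kappa}{(1-L\rho)^2}\log\frac1\varepsilon\big)$ |
| **Theorem 3.3** | strongly convex, form (1) | $<1/L$ | random | $\frac1{2-\sqrt2}\sqrt{\frac{1+L\rho}{1-L\rho}\kappa}\,\log\frac1\varepsilon$ |

*Table 1. All objectives are smooth. The last row is asymptotic: first $L\to\infty$, then $\varepsilon\to0$.*

### 1.1 Main Contributions

**A scaling limit for every admissible radius.** The oscillation across the valley follows a generalized Boole map whose parameter is set by $L\rho$. Its rare visits to the bottom trigger long steps. We prove that these form a Poisson process and identify the limit of the iterates.

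**Acceleration with an exact constant.** For $\rho<1/L$, the typical complexity grows like $\sqrt L$, on both convex and strongly convex floors. The price of the radius is exactly $\sqrt{(1+L\rho)/(1-L\rho)}$. The algorithm is unchanged, and only its initial point is random.

**The critical radius.** At $\rho=1/L$ the invariant measure of the Boole map becomes infinite and acceleration is lost. We compute the limiting law of the iteration count divided by $L$.

## 2 The Polyak Scheduler in a Sharp Valley

### 2.1 Setting

The following assumption holds throughout.

**Assumption 2.1.** The floor $\phi$ is convex, $\beta$-smooth and $C^4$, with minimum $\phi(x^*)=0$. The radius is $\rho=r/L$ with $r\in[0,1]$. The point $x^0$ is fixed, $\phi(x^0)>0$, and $y^0$ is random with a density. None of $\phi$, $r$, $x^0$ or the law of $y^0$ depends on $L$.

Write $z^*=(x^*,0)$. Every $y^t$ is a multiple of $y^0$, so we treat $y$ as a scalar with $y^0>0$. Set
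$$N=\sqrt{2L},\qquad \alpha=\frac{1+r}2,\qquad k=\frac{1-r}{1+r},\qquad D=\frac1{\sqrt k}\quad(r<1).$$

### 2.2 Reduction to a Boole Map

Define
$$h(x)=\nabla\phi(x+\rho\nabla\phi(x)),\qquad P(x)=\phi(x+\rho\nabla\phi(x))-\rho\langle h(x),\nabla\phi(x)\rangle,$$
and let $\Lambda_L=\|h\|^2/P$. We measure the displacement across the valley on two scales:
$$u=\frac{L(1+r)y}{\sqrt{P(x)}},\qquad v=\frac uN .$$

**Proposition 2.2 (One iteration).** *Let $L\ge5\beta$, $\phi(x)>0$ and $y\neq0$. One iteration satisfies*
$$\gamma=\frac{1+kv^2}{\Lambda_L+u^2},\qquad x^+=x-\gamma h,\qquad v^+=S\,[(1-q)B(v)+qv],\tag{2}$$
*where*
$$B(v)=\alpha\Big(v-\frac1v\Big),\qquad q=\frac{\Lambda_L}{\Lambda_L+u^2},\qquad S=\sqrt{\frac{P(x)}{P(x^+)}}.$$
*Moreover, $(1-\rho^2\beta^2)\phi\le P\le\phi$ and $\Lambda_L\le3\beta$, and for $\theta\in[0,1]$,*
$$\frac{\phi(x-\theta\gamma h)}{\phi(x)}\ge1-\gamma\Lambda_L\ge\frac{u^2}{2(u^2+3\beta)}.\tag{3}$$

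For $r=0$, the map $B$ is Newton's iteration for $v^2+1$. For $r=1$ it is Boole's transformation. It always preserves
$$\nu(dv)=\frac{dv}{\pi(1+kv^2)}.$$
Unless $|v|=O(1/N)$, the point $x$ barely moves and $v$ nearly follows $B$. Inside that window the step size is of order one. The density of $\nu$ at zero is the same for all $r$, while its total mass is $D$, or infinite if $r=1$. This is why the radius will act as a clock.

### 2.3 The Limit Process

On $\{\phi>0\}$, let $\Lambda=\|\nabla\phi\|^2/\phi\in(0,2\beta]$ and
$$\Gamma(x,u)=\frac1{\Lambda(x)+u^2},\qquad G_u(x)=x-\Gamma(x,u)\nabla\phi(x).$$
Thus $G_0$ is a classical Polyak step on the floor, and $G_u$ is a damped one.

Let $\Pi$ be a Poisson process on $[0,\infty)\times\mathbb R$ with intensity $d\tau\,du/\pi$, independent of $y^0$. Let $X^U$ start at $x^0$ and apply $G_u$ at time $\tau$, for each atom $(\tau,u)$ with $|u|\le U$.

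**Proposition 2.3 (Existence and descent).** *Almost surely, $X^U$ converges locally uniformly as $U\to\infty$ to a Markov process $X$ in $\{\phi>0\}$. The distance $\|X_\tau-x^*\|$ is non-increasing, and*
$$\int_0^\infty\mathbb E\,\phi(X_\tau)\,d\tau\le\tfrac23\sqrt{2\beta}\,\|x^0-x^*\|^2.\tag{4}$$

## 3 Convergence Analysis

All statements concern USAM with the Polyak Scheduler on (1). The proofs are in Appendix C.

### 3.1 Scaling Limit

Let $\ell(v)=1/D$ if $r<1$, and $\ell(v)=1/(1+v^2)$ if $r=1$. In both cases $\int\ell\,d\nu=1$. Define
$$\tau_t=\frac1N\sum_{j<t}\ell(v_j),\qquad t_L(\tau)=\min\{t:\tau_t\ge\tau\}.$$

**Theorem 3.1 (Scaling limit).** *Let $r\in[0,1]$. As $L\to\infty$, jointly in law for finitely many $\tau>0$,*
$$z^{t_L(\tau)}\Rightarrow(X_\tau,0),\qquad\min_{t\le t_L(\tau)}f(z^t)\Rightarrow\inf_{\sigma\le\tau}\phi(X_\sigma).$$
*If $r<1$, then $t_L(\tau)=\lceil D\sqrt{2L}\,\tau\rceil$. If $r=1$, then jointly with the limits above,*
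$$\frac{t_L(\tau)}L\Rightarrow\frac{\|y^0\|^2}{\phi(x^0)}+\sum_{(\sigma,u)\in\Pi,\ \sigma\le\tau}u^2\,\Gamma(X_{\sigma-},u)^2\,\frac{\phi(X_{\sigma-})}{\phi(X_\sigma)},\tag{5}$$
*and this limit is almost surely positive and finite.*

The law of $X$ does not involve $r$. For example, at $\rho=0.9/L$ the true slowdown relative to $\rho=0$ is $\sqrt{19}\approx4.4$, whereas the worst-case bound grows by a factor of $100$.

**Corollary 3.2 (The schedule).** *Let $r<1$, and draw $t$ uniformly from $\{0,\dots,t_L(\tau)-1\}$. Then $1/(L\gamma_t)$ converges in law to the arcsine distribution on $[0,2D^2]$.*

### 3.2 Rates

Let $T_\varepsilon=\min\{t:\|z^t-z^*\|\le\varepsilon\}$.

**Theorem 3.3 (Strongly convex case).** *Let $r<1$, let $\phi$ be $\mu$-strongly convex, and put*
$$T^*_\varepsilon=\frac{D}{2-\sqrt2}\sqrt{\frac L\mu}\,\log\frac1\varepsilon .$$
*For every $\eta\in(0,1)$,*
$$\lim_{\varepsilon\to0}\limsup_{L\to\infty}\mathbb P\big(T_\varepsilon>(1+\eta)T^*_\varepsilon\big)=0.$$
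*Suppose also that $\phi$ is quadratic with smallest eigenvalue $\mu$, and that $x^0-x^*$ has a nonzero component in that eigenspace. Then the same holds for the event $T_\varepsilon<(1-\eta)T^*_\varepsilon$.*

Neither the dimension nor $\beta$ enters $T_\varepsilon^*$. The count is $(2+\sqrt2)D$ times the Chebyshev count $\frac12\sqrt\kappa\log(1/\varepsilon)$, although the step-size formula uses neither $\mu$ nor $L$.

**Theorem 3.4 (Convex case).** *Let $r<1$ and $\varepsilon,\eta>0$. Then*
$$\limsup_{L\to\infty}\mathbb P\Big(\min_{t\le T}f(z^t)\ge\varepsilon\Big)\le\eta\qquad\text{for}\quad T=\Big\lceil\frac{4D\sqrt{L\beta}\,\|x^0-x^*\|^2}{3\eta\varepsilon}\Big\rceil.$$

**Remark 3.5 (The start and the radius).** The random start is necessary. Take $\phi=\mu x^2/2$, $a=\mu(1+\rho\mu)$ and $a'=L(1+r)$. The step size depends continuously on $|y/x|$ and ranges between $(1-r)/(2a')$ and $(1-\rho\mu)/(2a)$. For large $\kappa$, some ratio gives $\gamma=2/(a+a')$. This ratio is preserved, and the contraction factor is $1-\Theta(1/\kappa)$. For $r=0$ this is the orbit of He et al. (2025).

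The range of radii is also maximal. If $r>1$, the initial numerator $P-\frac L2(r^2-1)\|y^0\|^2$ is negative for large $L$. With the non-negativity safeguard of Oikonomou and Loizou, the method then never moves.

## 4 Conclusion

In a sharp valley, the Polyak Scheduler turns the oscillation between the walls into an accelerating random schedule. The radius slows this schedule by an explicit factor and leaves the limiting path unchanged.

The results are asymptotic, with the floor and the accuracy fixed as $L\to\infty$. They describe this scheduler and do not claim that it is optimal on (1). Several comparable stiff eigenvalues, curved valleys and mini-batch noise are not covered.

## References

- Aaronson, J. *An Introduction to Infinite Ergodic Theory.* AMS, 1997.
- Adler, R. and Weiss, B. The ergodic infinite measure preserving transformation of Boole. *Israel J. Math.*, 1973.
- Altschuler, J. and Parrilo, P. Acceleration by random stepsizes: hedging, equalization, and the arcsine stepsize schedule. arXiv:2412.05790, 2024.
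- Andriushchenko, M. and Flammarion, N. Towards understanding sharpness-aware minimization. *ICML*, 2022.
- Barré, M., Taylor, A. and d'Aspremont, A. Complexity guarantees for Polyak steps with momentum. *COLT*, 2020.
- De Simoi, J. and Liverani, C. The martingale approach after Varadhan and Dolgopyat. In *Hyperbolic Dynamics, Fluctuations and Large Deviations*, AMS, 2015.
- Foret, P., Kleiner, A., Mobahi, H. and Neyshabur, B. Sharpness-aware minimization for efficiently improving generalization. *ICLR*, 2021.
- Hazan, E. and Kakade, S. Revisiting the Polyak step size. arXiv:1905.00313, 2019.
- He, C., Gao, W., Jiang, B., Udell, M. and Zhang, S. New results on the Polyak stepsize: tight convergence analysis and universal function classes. arXiv:2512.06231, 2025.
- Hirata, M. Poisson law for Axiom A diffeomorphisms. *Ergodic Theory Dynam. Systems*, 1993.
- Kalousek, Z. Steepest descent method with random step lengths. *Found. Comput. Math.*, 2017.
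- Oikonomou, D. and Loizou, N. Adaptive sharpness-aware minimization with a Polyak-type step size: a theory-grounded scheduler. *ICML*, 2026. arXiv:2606.01827.
- Polyak, B. Minimization of unsmooth functionals. *USSR Comput. Math. Math. Phys.*, 1969.
- Pronzato, L., Wynn, H. and Zhigljavsky, A. Asymptotic behaviour of a family of gradient algorithms in $\mathbb R^d$ and Hilbert spaces. *Math. Program.*, 2006.
- Pronzato, L. and Zhigljavsky, A. Gradient algorithms for quadratic optimization with fast convergence rates. *Comput. Optim. Appl.*, 2011.
- Umeno, K. and Okubo, K. Exact Lyapunov exponents of the generalized Boole transformations. *Prog. Theor. Exp. Phys.*, 2016.

# Supplementary Material

Appendix A collects preliminaries, and Appendices B and C prove the results of Sections 2 and 3.

Following densities along expanding curves is the idea behind Dolgopyat's standard pairs (see De Simoi and Liverani, 2015). Poisson laws for rare visits are classical for a fixed chaotic map (Hirata, 1993). The additional difficulty here is that each rare visit moves the slow variable by order one and folds the fast one.

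## A Technical Preliminaries

We use one result from ergodic theory.

**Fact A.1.** *For $r\in[0,1]$, the map $B$ preserves $\nu$ and is conservative and ergodic. Hence every $\sigma$-finite, absolutely continuous, $B$-invariant measure is a multiple of $\nu$.*

See Adler and Weiss (1973) for $r=1$, and Aaronson (1997, Chapter 6) or Umeno and Okubo (2016) for $r<1$. Uniqueness is in Aaronson (1997, Section 1.5).

By *Gronwall's inequality* we mean that $a_{j+1}\le(1+\theta_j)a_j+b_j$, with non-negative terms, implies $a_t\le\exp(\sum_j\theta_j)(a_0+\sum_jb_j)$.

On compact subsets of $\{\phi>0\}$, the function $\Lambda$ is bounded away from zero, and $(h,P,\Lambda_L)\to(\nabla\phi,\phi,\Lambda)$ in $C^3$. On such a set,
$$G_u-\mathrm{id}\ \text{ has supremum and Lipschitz constant at most }\ \frac C{1+u^2}.\tag{6}$$

**Lemma A.2 (A single fold).** *If $\phi(x)>0$, the function $u\mapsto u^2\Gamma(x,u)^2/\phi(G_ux)$ has exactly one critical point $u_c(x)$ in $(0,\infty)$. The function $u_c$ is $C^1$.*

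*Proof.* In the variable $\Gamma\in(0,1/\Lambda)$ the function is $n/\varphi$, where $n=\Gamma(1-\Lambda\Gamma)$ and $\varphi=\phi(x-\Gamma\nabla\phi(x))$. Convexity gives $\varphi\ge(1-\Lambda\Gamma)\phi(x)>0$. Also $\varphi(1/\Lambda)>0$, since otherwise $\varphi$ would be affine with nonzero slope up to a minimizer of $\phi$.

Hence $n'\varphi-n\varphi'$ is positive at $0$ and negative at $1/\Lambda$. Its derivative $n''\varphi-n\varphi''$ is negative. It therefore has a unique, simple zero, and the implicit function theorem applies. ∎

## B Proofs for Section 2

**Proof of Proposition 2.2.** The perturbed point is $(x+\rho\nabla\phi,(1+r)y)$. The numerator of the scheduler is
$$P+\tfrac L2(1-r^2)y^2=P(1+kv^2),$$
and its denominator is $P(\Lambda_L+u^2)$. Since $L(1+r)=\alpha N^2$ and $1-\alpha k=\alpha$,
$$\frac{v^+}S=v(1-\alpha N^2\gamma)=v\,\frac{\Lambda_L+\alpha u^2-\alpha N^2}{\Lambda_L+u^2}=qv+(1-q)B(v).$$

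The difference $\phi-P$ is a Bregman divergence, so
$$0\le\phi-P\le\tfrac12\beta\rho^2\|\nabla\phi\|^2\le\beta^2\rho^2\phi.$$
Together with $\|h\|\le(1+\rho\beta)\|\nabla\phi\|$ and $\rho\beta\le1/5$, this gives $\Lambda_L\le3\beta$.

Monotonicity of $\nabla\phi$ gives $\|\nabla\phi\|\le\|h\|$. By convexity,
$$\phi(x-\theta\gamma h)\ge\phi(x)-\gamma\|h\|^2\ge(1-\gamma\Lambda_L)\phi(x).$$
Finally, $1-\gamma\Lambda_L=(1-q)(1-k\Lambda_L/N^2)$, which proves (3). ∎

**Proof of Proposition 2.3.** Convexity gives
$$\phi(G_ux)\ge\frac{u^2\,\phi(x)}{u^2+2\beta},\qquad\|G_ux-x^*\|^2\le\|x-x^*\|^2-(2\Gamma-\Lambda\Gamma^2)\phi(x).\tag{7}$$
On a bounded time interval, $\sum u^{-2}<\infty$ almost surely, where the sum is over the atoms. So all the paths $X^U$ stay in one random compact subset of $\{\phi>0\}$. By (6) and Gronwall's inequality,
$$\sup\|X^{U'}-X^U\|\le C\sum_{|u|>U}u^{-2}\qquad(U'>U).$$
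The limit $X$ therefore exists. It moves only by its summable jumps and satisfies $X_\tau=G_u(X_{\tau-})$ at every atom. It is Markov because $\Pi$ has independent increments.

Sum the second inequality in (7) over the atoms and apply the compensation formula. Since
$$\frac1\pi\int(2\Gamma-\Lambda\Gamma^2)\,du=\frac3{2\sqrt\Lambda}\ge\frac3{2\sqrt{2\beta}},$$
we obtain (4). ∎

## C Proofs for Section 3

### C.1 Localization

By approximation in total variation, it suffices to prove Theorem 3.1 and Corollary 3.2 when $\xi=\log y^0$ has a density $g_0\in C_c^\infty$. Since $\|z^t-z^*\|$ is non-increasing, all iterates then lie in a fixed ball.

Fix a horizon $\bar\tau$ and $\delta\in(0,1)$. Let $\chi$ be smooth and non-increasing, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. With $H_t=\sum_{j<t}\gamma_j$, define
$$\omega(x,u)=\Big[1-\chi\Big(\frac{|u|}\delta\Big)\Big]\Big[1-\chi\Big(\frac{||u|-u_c(x)|}\delta\Big)\Big],$$
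$$K_t=\chi(\delta^2H_t)\,\chi(\tau_t/\bar\tau)\prod_{j<t}\omega(x^j,u_j).$$
If some $u_j$ equals $0$, we stop the sequence there, and all later $K_t$ are zero.

Suppose $K_t>0$. Then $H_t<2\delta^{-2}$ and $\tau_t<2\bar\tau$. By (3), $\phi(x^{j+1})\ge\exp(-C\gamma_j)\phi(x^j)$ for $j<t$. Thus $x^0,\dots,x^t$ lie in a compact set $\mathcal K\subset\{\phi>0\}$ independent of $L$.

Call $(x,u)$ *regular* if $x\in\mathcal K$, $|u|\ge\delta$ and $||u|-u_c(x)|\ge\delta$. When $K_t>0$, every step $j<t$ starts from a regular state. For fixed $U$, only boundedly many of these steps have $|u_j|\le U$, because each such step has $\gamma_j\ge1/(3\beta+U^2)$. Also $|v_t|\le CN$, so for each $L$ the clock increments are bounded below and there is a last index $T$ with $K_T>0$.

In C.1–C.4, $L$ is large. Constants $c,C>0$ may depend on the fixed data, on $\delta$ and $\bar\tau$, and on test functions. They never depend on $L$ or $t$.

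### C.2 Distortion Bounds

Write $v=2\alpha\sinh\zeta$. In this coordinate $B$ becomes
$$b(\zeta)=\operatorname{sgn}(\zeta)\log|2\alpha\sinh\zeta|,\qquad J:=b'=\coth|\zeta|\ge1,\qquad|b''|=J^2-1.$$

**Lemma C.1 (One step).** *Let $w=b(\zeta)$. For each sign of $v$, one iteration has the form*
$$x^+=x+E_1(x,w),\qquad\zeta^+=w+E_2(x,w).$$
*At regular states, $E_1$, $E_2$ and their derivatives up to order two are bounded by $C\gamma$, and $|1+\partial_wE_2|\ge c$.*

*Proof.* By symmetry, take $v=\mathrm e^w>0$. By (2), $\gamma\le C$ and $q\le C\gamma$. The first and second derivatives of $\log\gamma$ and $\log q$ in $(x,w)$ are bounded. Hence $\gamma$, $q$ and $E_1=-\gamma h$ are $O(\gamma)$, together with two derivatives. The same holds for
$$\log S=\frac\gamma2\int_0^1\langle\nabla\log P(x-\theta\gamma h),h\rangle\,d\theta,$$
since (3) keeps the segment in a compact subset of $\{\phi>0\}$.

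Put $a_+=S(1-q+q/\alpha)$ and $a_-=S(1-q)$. These lie in a compact subset of $(0,\infty)$, and $a_\pm-1=O(\gamma)$ together with two derivatives. By (2),
$$E_2=\mathcal E(a_+,a_-,w):=\operatorname{arsinh}\frac{a_+\mathrm e^w-a_-\mathrm e^{-w}}2-w.$$
For $w\ge0$ this equals $\log(p+\sqrt{p^2+s})$, where $s=\mathrm e^{-2w}$ and $p=(a_+-a_-s)/2$. That expression is smooth in $(a_+,a_-,s)$ up to $s=0$. For $w\le0$, use $\mathcal E(a_+,a_-,w)=-\mathcal E(a_-,a_+,-w)$. Thus each derivative of $\mathcal E$ is bounded. Since $\mathcal E(1,1,w)=0$, the chain rule gives the bounds on $E_2$.

If $|u|$ exceeds a large constant, then $\gamma\le u^{-2}+N^{-2}$ gives $|\partial_wE_2|\le1/2$. For the remaining regular states, $w\to-\infty$ as $L\to\infty$, and $E_2+\log a_-\to0$ in $C^1$. Therefore, uniformly,
$$1+\partial_wE_2\longrightarrow-\frac u2\,\partial_u\log\frac{u^2\Gamma^2}{\phi(G_ux)}.$$
By Lemma A.2 and compactness, the limit is bounded away from zero. ∎

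Regard the trajectory as a function of $\xi$. Let a dot denote $d/d\xi$, and write $\partial_t=\dot\zeta_t^{-1}\,d/d\xi$ for differentiation with respect to $\zeta_t$.

**Lemma C.2 (Distortion).** *On $\{K_t>0\}$ we have $\dot\zeta_t\ne0$. The quantities $\partial_t\xi$ and $\partial_t\log|\dot\zeta_t|$, as well as $\partial_tx^j$ for $j\le t$ and $\partial_tw_j$ for $j<t$, are bounded by $C$.*

*Proof.* We first show that
$$\sum_{j<t}\gamma_j/J_j\le CN^{-1/4}.\tag{8}$$
If $|v_j|\le N^{-1/4}$, use $1/J_j\le|v_j|$ and $H_t\le C$. Otherwise (2) gives $\gamma_j\le CN^{-3/2}\ell(v_j)$, and $\sum_{j<t}\ell(v_j)\le CN$. This proves (8).

Let $s_j=\partial_jx^j$, $c_j=\partial_js_j$ and $n_j=\partial_j\log|\dot\zeta_j|$. Initially $s_0=c_0=0$. Since $\dot\zeta_0=\tanh\zeta_0$ and $\zeta_0\to\infty$, we have $\dot\zeta_0\ge1/2$ and $|n_0|\le2$.

Changing the parameter from $\zeta$ to $w$ replaces $(s,c,n)$ by
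$$\tilde s=\frac sJ,\qquad\tilde c=\frac c{J^2}-\frac{s\,b''}{J^3},\qquad\tilde n=\frac nJ+\frac{b''}{J^2}.$$
From $|b''|=J^2-1$ we get
$$\|\tilde c\|\le\max(\|c\|,\|s\|),\qquad|\tilde n|\le\max(|n|,2).\tag{9}$$
Let primes denote total derivatives in $w$ along the curve, and set $m=1+E_2'$. Then
$$s^+=\frac{\tilde s+E_1'}m,\qquad c^+=\frac{\tilde c+E_1''-s^+E_2''}{m^2},\qquad n^+=\frac{\tilde n}m+\frac{E_2''}{m^2}.\tag{10}$$

Put $\theta_j=\gamma_j+N^{1/8}\gamma_j/J_j$, so that $\sum_{j<t}\theta_j\le C$. As long as $\|s_j\|\le N^{1/8}$, Lemma C.1 and (8) give
$$|m_j-1-\partial_wE_2|\le CN^{-1/8},\qquad|m_j-1|\le C\theta_j.$$
Hence $|m_j|$ is bounded below and $1/|m_j|\le1+C\theta_j$. By (10),
$$\|s_{j+1}\|\le(1+C\theta_j)\|s_j\|+C\theta_j.$$
Gronwall's inequality gives $\|s_{j+1}\|\le C<N^{1/8}$, which closes the induction.

It follows that $\|E_i''\|\le C\gamma(1+\|\tilde c\|)$. Using (9), (10) and Gronwall's inequality, we bound first $c_j$ and then $n_j$. Finally, $\dot\zeta_{j+1}=m_j\dot w_j=m_jJ_j\dot\zeta_j$. So $|\partial_t\zeta_j|$ and $|\partial_tw_j|$ are at most $\prod_{i=j}^{t-1}|m_i|^{-1}\le C$, and $\partial_tx^j=s_j\,\partial_t\zeta_j$. ∎

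### C.3 Equidistribution

Let $F\ge0$ be $C^1$, and let $\psi\in C_c^1(\mathbb R^2)$ take values in $[0,1]$. Consider the weights
$$W_t=K_t\,F(\tau_t,x^t)\prod_{j<t}\big(1-\psi(\tau_j,u_j)\big).$$

**Proposition C.3.** *The measure $N^{-1}\sum_t\mathbb E[W_t;\,v_t\in\cdot\,]$ has a continuous density $p_L$. With $I_L=\int\ell\,p_L\,dv$,*
$$p_L(v)-\frac{I_L}{\pi(1+kv^2)}\longrightarrow0\quad\text{locally uniformly.}$$

*Proof.* Since $\tau_t<2\bar\tau$ whenever $K_t>0$, we have $I_L\le C$. For $F\equiv1$, we have $I_L\le2\bar\tau+1/N$.

*Step 1: compactness.* Let $\tilde K_t$ be the cutoff with parameters $(\delta/2,2\bar\tau)$. It equals $1$ on the support of $K_t$. Let $\tilde{\mathbb E}$ refer to an initial density in $C_c^\infty$ that is positive on the support of $g_0$.

Lemma C.2 gives, for $j<t$,
$$|\partial_t\gamma_j|\le C\gamma_j,\qquad|\partial_t\ell(v_j)|\le C\ell(v_j),\qquad|\partial_tu_j|\le C|u_j|.$$
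Only boundedly many factors in the products defining $W_t$ are locally nonconstant. Hence $|\partial_tW_t|\le C\tilde K_t$. For $\varphi\in C_c^1$, integration by parts in $\xi$ yields
$$\big|\mathbb E\,W_t\varphi'(\zeta_t)\big|=\Big|\int\varphi(\zeta_t)\big[\partial_t(g_0W_t)-n_tg_0W_t\big]\,d\xi\Big|\le C\,\tilde{\mathbb E}\,\tilde K_t|\varphi(\zeta_t)|.$$

Sum over $t$ and divide by $N$. In the coordinate $\zeta$, the distributional derivative of our measure is then dominated by $C$ times the analogous measure built from $\tilde{\mathbb E}$ and $\tilde K_t$. Both measures have locally bounded mass, because their integrals of $\ell$ are bounded. So $p_L$ exists and is locally bounded, uniformly in $L$.

The dominating measure has the same form with different parameters, so its density $\tilde p_L$ is locally bounded too. The same inequality now shows that $p_L$ is locally Lipschitz, uniformly in $L$. Pass to any subsequence along which $p_L\to p$ locally uniformly.

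*Step 2: invariance.* For $\varphi\in C_c^1$, Lemma C.1 gives
$$\sum_{t<T}|\varphi(v_{t+1})-\varphi(B(v_t))|\le CH_T\le C.$$
Also $\sum_t|W_{t+1}-W_t|\le C$. Indeed, the cutoff and the product are monotone in $t$, and the path $(\tau_t,x^t)_{t\le T}$ has bounded length. Summation by parts gives
$$\int(\varphi\circ B-\varphi)\,p_L\,dv=O(1/N).$$
The function $\varphi\circ B$ is continuous with compact support, so $p\,dv$ is $B$-invariant. By Fact A.1, $p\,dv=I\nu$ with $I=\int\ell p\,dv$.

*Step 3: no mass escapes.* It remains to show that $I_L\to I$. For $|v|\ge1$, put $\theta=k+v^{-2}\ge c\,\ell(v)$. Then $|B(v)|=(1-\alpha\theta)|v|$, while $q$ and $|S-1|$ are at most $C\gamma\le C\theta/N^2$. So for $t<T$,
$$|v_{t+1}|\le\mathrm e^{-c\ell(v_t)}|v_t|\quad\text{if }|v_t|\ge1,\qquad|v_{t+1}|\le C/|v_t|\quad\text{if }|v_t|<1.$$
For $V\ge1$, telescoping $\log_+(|v_t|/V)$ gives
$$c\sum_{t<T}\ell(v_t)\mathbf 1\{|v_t|>3V\}\le\log_+|v_0|+\sum_{t<T}\log_+\frac C{V|v_t|}.$$
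Take expectations and use $|v_0|\le CN$:
$$\int_{|v|>3V}\ell p_L\,dv\le\frac{C\log N}N+C\int\log_+\Big(\frac C{V|v|}\Big)\tilde p_L\,dv\le o(1)+\frac CV .$$
Thus $I_L\to I$. Since the subsequence was arbitrary, the proposition follows. ∎

**Corollary C.4.** *Take $F\equiv1$.*

*(a) For every continuous $g(\tau,x,u)$ that vanishes for large $|u|$,*
$$\mathbb E\sum_tW_t\Big[g(\tau_t,x^t,u_t)-\frac{\ell(v_t)}{\pi N}\int g(\tau_t,x^t,u)\,du\Big]\to0.$$

*(b) For every $U>0$, $\ \limsup_L\mathbb E\sum_tK_t\gamma_t\mathbf 1\{|u_t|>U\}\le2\bar\tau/U$.*

*(c) The event $\mathcal G=\{K_t=1\text{ whenever }\tau_t\le\bar\tau\}$ satisfies $\limsup_L\mathbb P(\mathcal G^c)\le10\bar\tau\delta$.*

*Proof.* (a) Suppose first that $g=g_1(\tau,x)g_2(u)$, with $g_1\ge0$ of class $C^1$. Apply Proposition C.3 with $F=g_1$. The expression equals $\int g_2(u)[p_L(u/N)-I_L/\pi]\,du$, which tends to zero.

Linear combinations of such products approximate $g$ uniformly on $[0,2\bar\tau]\times\mathcal K\times\mathbb R$, with a common bounded support in $u$. On functions with that support, the expression is bounded by $C\sup|g|$.

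(b) Take $\psi=0$ and use $\gamma\le u^{-2}+k/N^2$. The term $k/N^2$ is at most $C\ell(v)/N^2$, and so is $u^{-2}$ when $|v|>1$. These contribute $O(1/N)$. The rest is
$$\int_{U<|u|\le N}u^{-2}p_L(u/N)\,du=\frac{2I_L}{\pi U}+o(1),$$
by dominated convergence.

(c) Consider the first time at which $K_t<1$. On $\mathcal G^c$, either some step with $K_j=1$ has $\omega(x^j,u_j)<1$, or $\sum_jK_j\gamma_j\mathbf 1\{|u_j|>\delta\}>\delta^{-2}$.

The set $\{u:\omega(x,u)<1\}$ is covered by three intervals of total length $12\delta$, which depend continuously on $x$. Applying (a) with $\psi=0$ to a continuous majorant bounds the limiting probability of the first event by $8\bar\tau\delta$. By (b) and Markov's inequality, the second contributes at most $2\bar\tau\delta$. ∎

**Proposition C.5 (Poisson limit).** *The point process $\Pi_L$ with atoms $(\tau_t,u_t)$ converges in law to $\Pi$, and is asymptotically independent of $y^0$.*

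*Proof.* Choose $\bar\tau$ beyond the time support of $\psi$, and set
$$\Psi(\tau)=\frac1\pi\int_0^\tau\!\!\int\psi\,du\,d\sigma,\qquad M_t=\mathrm e^{\Psi(\tau_t)}\prod_{j<t}\big(1-\psi(\tau_j,u_j)\big).$$
With $\psi_t=\psi(\tau_t,u_t)$,
$$M_{t+1}-M_t=M_t\Big[\Psi'(\tau_t)\frac{\ell(v_t)}N-\psi_t\Big]+O\Big(\frac{\ell(v_t)}{N^2}+\frac{\psi_t}N\Big).$$
Corollary C.4(a) with $g=\mathrm e^\Psi\psi$ gives $\mathbb E\sum_tK_t(M_{t+1}-M_t)\to0$.

On $\mathcal G$ this sum equals $M_\infty-1$. It is always bounded by the total variation of $M$, which is at most $2\mathrm e^{\Psi(\infty)}$. Letting $\delta\to0$ gives
$$\mathbb E\prod_t(1-\psi_t)\to\mathrm e^{-\Psi(\infty)}.$$
This is convergence of the Laplace functionals to that of $\Pi$.

By approximation in total variation, the conclusion holds for every initial density. In particular, it holds conditionally on any event of positive probability determined by $y^0$. This gives asymptotic independence. ∎

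### C.4 The Scaling Limit

**Proof of Theorem 3.1.** Take $\bar\tau$ larger than the times considered, work on $\mathcal G$, and write $n=t_L(\tau)$. Call a quantity *negligible* if it tends to zero in probability as $L\to\infty$ and then $U\to\infty$. By Corollary C.4(b),
$$R_U=\sum_{t<n}\gamma_t\mathbf 1\{|u_t|>U\}$$
is negligible.

*The floor coordinate.* Let $\hat x^0=x^0$. Set $\hat x^{t+1}=G_{u_t}(\hat x^t)$ if $|u_t|\le U$, and $\hat x^{t+1}=\hat x^t$ otherwise. Since $u_t^{-2}\le C\gamma_t$, (7) keeps $\hat x^t$ in a compact subset of $\{\phi>0\}$ independent of $U$ and $L$.

Each of the boundedly many steps with $|u_t|\le U$ satisfies $x^{t+1}=G_{u_t}(x^t)+o(1)$. By (6) and Gronwall's inequality,
$$\max_{t\le n}\|x^t-\hat x^t\|\le CR_U+o(1),\tag{11}$$
with $C$ independent of $U$.

The successive values of $\hat x$ are those of the truncated process driven by $\Pi_L$ on $[0,\tau)$. They depend continuously on the point configuration at almost every realization of $\Pi$. By Proposition C.5 they converge in law, jointly with their marks $u$, to those of $X^U$. Proposition 2.3 lets us send $U\to\infty$, and Corollary C.4(c) lets us send $\delta\to0$. This gives $x^n\Rightarrow X_\tau$. The remaining limits use the same approximation, so they hold jointly with this one.

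*The wall coordinate.* Let $j<n$ be the last step with $|u_j|\le U$. It exists with probability tending to one in the double limit. Given that it exists, $u_j$ is asymptotically uniform on $[-U,U]$, so $\gamma_j$ is negligible. Also $|y^j|\le CU/L$. Since $\|z^n-z^*\|\le\|z^j-z^*\|$,
$$|y^n|^2\le|y^j|^2+C\|x^n-x^j\|\le|y^j|^2+C(\gamma_j+R_U).$$
Thus $y^n\to0$ in probability.

*The best value.* We always have $f(z^t)\ge\phi(x^t)$, and the difference is $O(U^2/L)$ when $|u_t|\le U$. Every value of $\hat x$ except the last occurs at such a step. The last is within $C\gamma_j$ of the previous one. By (11), $\min_{t\le n}f(z^t)-\min_{t\le n}\phi(\hat x^t)$ is negligible, which gives the second limit.

*The clock.* For $r<1$ the formula for $t_L$ is immediate. Let $r=1$ and put $Q=y^2/P=u^2/(4L^2)$. Here $y^+=(1-2L\gamma)y$ and $\gamma u^2=1-q$, so
$$Q^+=S^2\big[Q+(1-q)(\gamma-1/L)\big].$$
Let $\Delta=S^2u^2\gamma^2=S^2(1-q)\gamma$. Using $|S^2-1|+q\le C\gamma$ and $\gamma Q\le1/(4L^2)$, we obtain
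$$Q^+-Q=\Delta-\frac1L+O\Big(\frac1{L^2}+\frac\gamma L\Big).$$
Summing over $t<n$ gives
$$\frac nL\big(1+O(1/L)\big)=Q_0-Q_n+\sum_{t<n}\Delta_t+O(1/L).$$
Here $Q_0\to|y^0|^2/\phi(x^0)$ and $Q_n\to0$. The steps with $|u_t|>U$ contribute at most $CR_U$ to the sum. By (11), the others converge, up to a negligible error, to the sum in (5) formed from $X^U$. On compact subsets of $\{\phi>0\}$ these summands are $O(1/(1+u^2))$. So the series (5) is finite and is the limit of the truncated sums. ∎

**Proof of Corollary 3.2.** Apply Proposition C.3 with $\psi=0$ and with $F$ approximating the indicator of $[0,\tau]$. Remove the cutoff by Corollary C.4(c). It follows that $v_t$ converges in law to $\nu/D$, which is the law of $D\tan\theta$ for uniform $\theta$. By (2),
$$\frac1{L\gamma_t}=\frac{2v_t^2+\Lambda_L/L}{1+kv_t^2}\Rightarrow2D^2\sin^2\theta.\qquad∎$$

### C.5 Rates

Let $a_*=2(\sqrt2-1)\sqrt\mu$. The integral in the next proof is the half-line version of the logarithmic-potential identity behind arcsine step sizes (see Altschuler and Parrilo, 2024).

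**Lemma C.6.** *If $\phi$ is $\mu$-strongly convex, then almost surely*
$$\limsup_{\tau\to\infty}\tau^{-1}\log\|X_\tau-x^*\|\le-a_*.$$
*In the quadratic case of Theorem 3.3, the limit exists and equals $-a_*$.*

*Proof.* Take $x^*=0$.

*Step 1: quadratics.* Let $\mu\le\lambda_1<\dots<\lambda_p$ be the eigenvalues in whose eigenspaces $x^0$ has a nonzero component. Let $Y_i$ be the logarithm of the norm of the $i$-th component of $X$. It jumps by $\log|1-\lambda_i\Gamma|$, and
$$\frac1\pi\int\log\Big|1-\frac\lambda{\Lambda+u^2}\Big|\,du=-a(\lambda,\Lambda),\qquad a(\lambda,\Lambda)=2\sqrt\Lambda-2\sqrt{(\Lambda-\lambda)_+}.$$
The integrand is bounded in $L^1(du)\cap L^2(du)$, uniformly over $\Lambda\in[2\mu,2\beta]$. Hence $Y_i=\bar Y_i+M_i$, where $\bar Y_i$ has derivative $-a(\lambda_i,\Lambda(X_\tau))$ and $M_i$ is a martingale with $\langle M_i\rangle_\tau\le C\tau$. In particular, $M_i(\tau)/\tau\to0$ almost surely.

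For $i<j$, the difference $\bar Y_i-\bar Y_j$ is non-decreasing. Its speed is bounded below by a positive constant whenever $\Lambda\ge\frac32\lambda_i$. For $i=1$ this always holds, since $\Lambda\ge2\lambda_1$. Thus $Y_1-Y_j\to\infty$ for all $j>1$. It follows that $\Lambda\to2\lambda_1$ and
$$\tau^{-1}\log\|X_\tau\|\to-a(\lambda_1,2\lambda_1)=-2(\sqrt2-1)\sqrt{\lambda_1}\le-a_*,$$
with equality if $\lambda_1=\mu$.

*Step 2: a finite-time estimate near the minimizer.* Now let $\phi$ be general, and let $\phi_0$ be its second-order Taylor polynomial at $0$. Fix $\eta\in(0,a_*)$ and write
$$Z_\sigma=\min\{a_*\sigma,\ \log(\|X_0\|/\|X_\sigma\|)\}\in[0,a_*\sigma].$$
By Step 1 and bounded convergence, each unit vector $x$ has a time $\sigma(x)\ge1$ for which the process with floor $\phi_0$ satisfies
$$\mathbb E_xZ_{\sigma(x)}>(a_*-\eta)\sigma(x).\tag{12}$$

If $X$ has floor $\phi$, then $X/s$ is the process with floor $\phi_s(x)=s^{-2}\phi(sx)$, driven by the same $\Pi$. As $s\to0$, $\phi_s\to\phi_0$ in $C^2$ on the unit ball.

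Fix $\Pi$ and a time $\sigma$. By (7), all these processes, started from unit vectors, stay in one annulus $\{c\le\|x\|\le1\}$ up to time $\sigma$. On this annulus their jump maps differ from those of $\phi_0$ by $o(1)/(1+u^2)$. By Gronwall's inequality and bounded convergence, $\mathbb E_xZ_\sigma$ is jointly continuous in $(x,s)$ at $s=0$.

The unit sphere is compact. Hence (12) holds for the floor $\phi$ and all sufficiently small $x\ne0$, with a measurable choice of $\sigma(x)$ that takes finitely many values.

*Step 3: iteration.* By (4) and monotonicity, $X_\tau\to0$ almost surely. Once $X$ is small enough, divide time into consecutive blocks, each of length $\sigma(x)$ for the state $x$ at its start. The values of $Z$ on these blocks are uniformly bounded, and by the Markov property their conditional means satisfy (12). The strong law for bounded martingale differences gives
$$\limsup_{\tau\to\infty}\tau^{-1}\log\|X_\tau\|\le-a_*+\eta.$$
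Let $\eta\to0$. ∎

**Proof of Theorem 3.3.** Put $\tau_\pm=(1\pm\eta/2)\log(1/\varepsilon)/a_*$. Then $t_L(\tau_\pm)=\lceil(1\pm\eta/2)T_\varepsilon^*\rceil$. The distance $\|z^t-z^*\|$ is non-increasing, so Theorem 3.1 gives
$$\limsup_{L\to\infty}\mathbb P\big(T_\varepsilon>(1+\eta)T^*_\varepsilon\big)\le\mathbb P\big(\|X_{\tau_+}-x^*\|\ge\varepsilon\big),$$
$$\limsup_{L\to\infty}\mathbb P\big(T_\varepsilon<(1-\eta)T^*_\varepsilon\big)\le\mathbb P\big(\|X_{\tau_-}-x^*\|\le\varepsilon\big).$$
By Lemma C.6, the first right-hand side tends to zero as $\varepsilon\to0$. In the quadratic case, so does the second. ∎

**Proof of Theorem 3.4.** We have $T=t_L(\tau)$ for $\tau=2\sqrt{2\beta}\,\|x^0-x^*\|^2/(3\eta\varepsilon)$. By (4),
$$\mathbb E\inf_{\sigma\le\tau}\phi(X_\sigma)\le\frac1\tau\int_0^\tau\mathbb E\,\phi(X_\sigma)\,d\sigma\le\eta\varepsilon.$$
Theorem 3.1 and Markov's inequality finish the proof. ∎
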